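\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\T}{\mathcal{T}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\ch}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf Tame and Wild Roots in\\ Quadratic Degree Sequence Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In {\em quadratic degree sequence optimization} one seeks a subgraph of a given graph with the largest sum of $x(x-a)$ over its degrees $x$. Fix any finite set $D$ of degrees allowed in the given graph and any rational root $a$. We show that computing the optimal value is either possible in linear time and in logarithmic space, or equivalent to computing the matching number of a bipartite graph, and hence NL-hard. The boundary between the two cases is explicit and involves five sporadic pairs of degrees. Every root of the second kind is a critical root of a connected graph with degrees in $D$, whereas the critical roots of the first kind are nowhere dense. The case $D=\{2,3,4\}$, $a=3$, whose complexity was asked by Meunier and Onn, is of the second kind.
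\end{abstract}

\section{Introduction}

Let $H=(V,F)$ be a simple graph, let $a$ be a real number, called the {\em root}, and put $f(x):=x(x-a)$. We identify a spanning subgraph of $H$ with its edge set $E\subseteq F$, and write $d_v(E)$ for the number of edges of $E$ at $v$. Let $D$ be a finite nonempty set of positive integers, with least element $\delta$ and largest element $\Delta$. A {\em $D$-graph} is a graph all of whose degrees lie in $D$. We consider the problem QDSO of Meunier and Onn \cite{MO} with $D$ and $a$ fixed.

\vskip.2cm\noindent{\bf Quadratic Degree Sequence Optimization.} Given a $D$-graph $H=(V,F)$, compute
$${\bf QDSO}(D,a):\qquad f^*(H,a)\ :=\ \max\Big\{f(E):=\sum_{v\in V}f(d_v(E))\ :\ E\subseteq F\Big\}\ .$$

Following \cite{MO}, $H$ is {\em $a$-easy} if some union of its connected components is optimal, and $a$ is a {\em critical root} of $H$ if there are optimal subgraphs with different numbers of edges.

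Degree sequence optimization is polynomial for concave objectives \cite{AS,DO}, and NP-hard for a cubic polynomial \cite{MO}. For QDSO, it is shown in \cite[Proposition 3.1 and Theorem 3.5]{MO} that every $D$-graph is $a$-easy, so that one only has to inspect components, provided that
\begin{equation}\label{criteria}
a\leq\delta,\quad\mbox{or}\quad a\geq\Delta,\quad\mbox{or}\quad\mbox{no $d\in D$ satisfies $2\leq d<2(a-1)$}\ .
\end{equation}
Question 3.11 there asks for the complexity of the case $D=\{2,3,4\}$, $a=3$. Onn \cite{Onn} has since shown, using submodular minimization, that any convex objective can be maximized in strongly polynomial time, so no case of QDSO is NP-hard unless P${}={}$NP. We are not aware of any earlier lower bound for QDSO. Here we determine how far one can go beyond \eqref{criteria} before the problem becomes as hard as bipartite matching. The answer is given by the following definition.

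\begin{definition}\label{tame}
For integers $1\leq p<q$ let
$$\tau(1,q)\ :=\ \frac q2+1\ ,\qquad\qquad \tau(p,q)\ :=\ \frac{q+1}2+\frac1q\quad\mbox{for }p\geq2\ ,$$
except for five {\em sporadic} pairs, for which
$$\tau(2,3):=2,\quad \tau(2,4):=2+\tfrac35,\quad \tau(3,7):=4,\quad \tau(3,8):=4+\tfrac35,\quad \tau(4,11):=6+\tfrac{29}{478}\ .$$
A real number $a$ is {\em tame} for $D$ if $a\leq\delta$, or $a\geq\Delta$, or $2p-2\leq a\leq\tau(p,q)$ for some two consecutive elements $p<q$ of $D$. Otherwise $a$ is {\em wild} for $D$.
\end{definition}

\begin{example}
For $D=\{2,3,4\}$ the wild roots form the interval $(2,4)$. For $D=\{3,100\}$ they form $(3,4)\cup(50.51,100)$, whereas \eqref{criteria} says nothing about $3<a<100$. For $D=\{3,7\}$ they form $(3,4)\cup(4,7)$, and for $D=\{4,11\}$ they form $(4,6)\cup(6+\frac{29}{478},11)$.
\end{example}

In Section \ref{gap} we describe the optimal subgraphs of a graph whose degrees have a wide gap. In Section \ref{tame_sec} we deduce, in Theorem \ref{tame_thm}, that for every tame rational $a$, problem QDSO$(D,a)$ is solvable in linear time, and also in logarithmic space.

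Sections \ref{networks} and \ref{wild_sec} contain the lower bound. We show in Theorem \ref{wild_thm} that for every wild rational $a$, problem QDSO$(D,a)$ is equivalent, under linear time and under logarithmic space reductions, to computing the matching number $\nu(B)$ of an arbitrary bipartite graph $B$. So a linear time algorithm for a single wild case would give one for $\nu(B)$. Also, unless L${}={}$NL, the tame rational roots are precisely those for which logarithmic space suffices. Corollary \ref{question} shows that the case in \cite[Question 3.11]{MO} is equivalent to bipartite matching, even with the further restriction, also suggested there, that no two vertices of degree $2$ are adjacent.

Finally, in Section \ref{roots} we show that the same boundary governs the critical roots of connected graphs, whose study was proposed in \cite[Section 4]{MO}. By Theorem \ref{dense}, every wild rational number is a critical root of a connected $D$-graph, while the tame critical roots of all $D$-graphs together form a nowhere dense set. We also show in Proposition \ref{easy} that, as a criterion for all $D$-graphs to be $a$-easy at a rational root, \eqref{criteria} is best possible. These two results use no complexity assumption.

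Some of our tools are classical. The reduction {\em to} matching is a form of the flow formulation of densest subgraph \cite{PQ}. Lemma \ref{cover} uses voltage covers \cite{GT}, and the even spacing in Lemma \ref{chain} is in the spirit of the constructions of balanced graphs in \cite{RV}. A dichotomy according to a rational density parameter, for a different problem concerning edge deletion, appears in \cite{BBFHN}.

Throughout, graphs are given by adjacency lists, time is measured on a word RAM, and constants may depend on $D$ and $a$. A vertex is {\em full} in a set of edges if all its edges belong to the set, {\em empty} if none does, and {\em partial} otherwise. We often use $\lambda:=a-1$ and
\begin{equation}\label{g}
g(E)\ :=\ \frac12f(E)\ =\ \sum_{v\in V}\binom{d_v(E)}2-\lambda|E|\ .
\end{equation}

\section{Graphs with a gap in their degrees}\label{gap}

In this section $2\leq p<q$ are integers, $a$ is a real number with
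\begin{equation}\label{range}
2p-2\ \leq\ a\ \leq\ \frac{q+1}2+\frac1q\ ,
\end{equation}
and every vertex of $H$ is either {\em light}, of degree at most $p$, or {\em heavy}, of degree at least $q$. Put
$$\eps:=a-(2p-2)\ ,\qquad c_d:=d\lambda-\binom d2\ ,\qquad c:=c_q=q\Big(a-\frac{q+1}2\Big)\ .$$
A star with $d$ edges has $g$-value $-c_d$. By \eqref{range} we have $\lambda\geq1$, $\eps\geq0$, $c\leq1$, and $c_d<0$ for $d>q$.

Form a multigraph on the heavy vertices, by joining two of them once if they are adjacent in $H$ and once for each common light neighbor. The vertex sets of its components are the {\em clusters}. Let $F_K$ be the set of edges of $H$ meeting cluster $K$. These sets are pairwise vertex disjoint. The {\em cost} of $K$ is $\kappa(K):=-g(F_K)$, and $K$ is {\em costly} if $\kappa(K)>0$. If $K$ spans $e$ edges in $H$ and $\ell\geq|K|-1$ edges in the multigraph, then by \eqref{g},
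\begin{equation}\label{cost}
\kappa(K)\ =\ \sum_{v\in K}c_{d_v(F)}-\lambda e-(\ell-e)\ \leq\ \sum_{v\in K}c_{d_v(F)}-\ell\ .
\end{equation}

\begin{lemma}\label{costly}
Let $K$ be costly. Then $c>0$, all vertices of $K$ have degree $q$, no light vertex has three neighbors in $K$, at most $|K|-1$ light vertices have two, and $\kappa(K)\leq c-(|K|-1)(1-c)$.
\end{lemma}
\begin{proof}
Each $c_{d_v(F)}$ in \eqref{cost} is at most $1$. So $\kappa(K)>0$ forces all of them to be positive, hence equal to $c$, and forces $\ell=|K|-1$. Thus the multigraph on $K$ is a tree, and all claims follow.
\end{proof}

A {\em thread} is a component $P$ of the subgraph induced by the light vertices which is a path with $k\geq1$ edges, all of whose vertices have degree $p$ in $H$, and whose {\em weight} $w(P):=1-k\eps$ is positive. Each end of a thread has $p-1$ heavy neighbors and each inner vertex has $p-2$.

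A {\em selection} is a set of clusters and threads that contains, with each thread, all clusters adjacent to it. Its {\em value} is the total weight of its threads minus the total cost of its clusters. Its {\em subgraph} consists of the edges of its threads and the sets $F_K$ of its clusters.

\begin{lemma}\label{structure}
The subgraph of a selection has $g$-value equal to the value of the selection, and the subgraph of some selection is optimal for QDSO.
\end{lemma}
\begin{proof}
Consider a set $E$ consisting of the sets $F_K$ of some clusters and of some edges between light vertices. Let $(U,R)$, with $R\neq\emptyset$, be a component of the graph formed by the latter edges. For $v\in U$ put $r_v:=d_v(R)\geq1$ and $s_v:=p-d_v(E)\geq0$. Since $\lambda=2p-3+\eps$,
\begin{align*}
g(E)-g(E\setminus R)\ &=\ \sum_{v\in U}\left(\binom{r_v}2+r_v(p-r_v-s_v)-\frac{(2p-3)r_v}2\right)-\eps|R|\\
&=\ |U|-|R|-\sum_{v\in U}\left(\binom{r_v-1}2+r_vs_v\right)-\eps|R|\ .
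\end{align*}
This equals $1-\eps|R|$ if $(U,R)$ is a path and all $s_v$ vanish. Otherwise it is at most $0$, as $|U|-|R|\leq1$. So it is positive precisely when $(U,R)$ is a thread all of whose adjacent clusters were taken, and then it equals the weight of the thread. This proves the first claim. It also shows that $g(E)$ is at most the value of some selection. It remains to find an optimal set $E$ of the above form.

Let $E$ be optimal with as many edges as possible, as in \cite[Section 3]{MO}. Suppose a heavy vertex $v$ of degree $d$ has $0<k:=d_v(E)<d$. Adding an edge at $v$ increases $g$ by at least $k-\lambda$, so $k<\lambda$. Hence $c_k=\lambda+\sum_{i=1}^{k-1}(\lambda-i)\geq1\geq c_d$. But adding all missing edges at $v$ increases $g$ by at least $c_k-c_d\geq0$, a contradiction. So every heavy vertex is full or empty.

A heavy neighbor of a full heavy vertex is not empty, so it is full. If an empty heavy vertex of degree $d$ had a common light neighbor with a full one, then adding its star would increase $g$ by at least $1-c_d\geq0$, again a contradiction. So the full heavy vertices form a union of clusters.
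\end{proof}

\section{Tame roots}\label{tame_sec}

We keep the notation of Section \ref{gap} and assume $2p-2\leq a\leq\tau(p,q)$, which implies \eqref{range}. Call a costly cluster {\em private} if $p\geq3$ and it has exactly two vertices, and {\em shared} otherwise. The {\em reduced weight} $w'(P)$ of a thread is $w(P)$ minus the costs of the private clusters adjacent to it. The next lemma shows where the sporadic thresholds come from.

\begin{lemma}\label{pays}
A private cluster is adjacent to at most one thread. If a thread $P$ with $w'(P)>0$ is adjacent to $j\geq2$ shared clusters, then any $j-1$ of them have total cost at most $w'(P)$.
\end{lemma}
\begin{proof}
We may assume that some thread is adjacent to a costly cluster. Then $0\leq\eps<1$ and $0<c\leq1$. Since $c/q=\eps-\frac12(q-4p+5)$ and $q\geq3$, we get $q\in\{4p-5,4p-4\}$. By Lemma \ref{costly}, a thread vertex adjacent to a costly cluster has at most two heavy neighbors. If $q=4p-4$ then $\eps>\frac12$, so every thread is a single edge, and $p\leq3$. If $q=4p-5$ then $p\leq4$ and $\eps>0$, and the latter excludes the pairs $(2,3)$ and $(3,7)$. Three pairs remain.

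For $(2,4)$ there are no private clusters, $j=2$, and $\eps\leq\frac35$. So a cluster costs at most $c=4\eps-2\leq1-\eps=w'(P)$.

For $(3,8)$ and $(4,11)$, a thread vertex adjacent to a costly cluster has exactly two neighbors in it. By Lemma \ref{costly} and \eqref{cost}, if this cluster is private then it is adjacent to no other thread vertex and costs exactly $2c-1$. If it is shared then it has at least three vertices and costs at most $z:=3c-2$. This proves the first claim, and it remains to show $(j-1)z\leq w'(P)$.

For $(3,8)$ we have $j=2$, so no private cluster is adjacent to $P$, and $\eps\leq\frac35$ gives $z=24\eps-14\leq1-\eps=w'(P)$.

For $(4,11)$ we have $c=11\eps$ and $0<z=33\eps-2\leq\frac1{478}$. Let $P$ have $k$ edges and be adjacent to $i$ private clusters. Only inner vertices can be adjacent to costly clusters, so $i+j\leq k-1$. Now
$$33w'(P)\ =\ 33\big(1-k\eps-i(22\eps-1)\big)\ =\ (33-2k-11i)-(k+22i)z\ .$$
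As this is positive, the integer $33-2k-11i$ is at least $1$, and in particular $k\leq16$. Therefore
$$33\big(w'(P)-(j-1)z\big)\ \geq\ 1-\big(k+22i+33(k-2-i)\big)z\ \geq\ 1-(34k-66)z\ \geq\ 1-478z\ ,$$
which is nonnegative.
\end{proof}

\noindent{\bf Algorithm for $p\geq2$ and $2p-2\leq a\leq\tau(p,q)$.}
\begin{enumerate}
\item Find the clusters and threads of $H$, and select all clusters that are not costly.
\item Form the bipartite graph of adjacencies between shared clusters and threads with $w'(P)>0$.
\item For each of its components compute the {\em total} $\sum w'(P)-\sum\kappa(K)$. If it is positive, select the threads and clusters of the component and the private clusters adjacent to these threads.
\item Output the subgraph of this selection.
\end{enumerate}

\begin{lemma}\label{correct}
The output of the algorithm is optimal.
\end{lemma}
\begin{proof}
By Lemma \ref{structure} we need a selection of maximum value. We may take all clusters that are not costly. A private cluster is taken only together with its unique thread, so we may replace weights by reduced weights and discard the threads with $w'(P)\leq0$. It remains to choose the shared clusters, taking each remaining thread whose shared clusters are all chosen. Consider an optimal choice with as many clusters as possible. If it contains one shared cluster adjacent to a remaining thread $P$ then it contains all of them, since otherwise, by Lemma \ref{pays}, we could add $P$ and the missing clusters without loss. So every component is taken entirely or not at all.
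\end{proof}

\begin{theorem}\label{tame_thm}
If $a$ is rational and tame for $D$, then QDSO$(D,a)$ can be solved in linear time, and also in logarithmic space.
\end{theorem}
\begin{proof}
If $a\leq\delta$, or $a\geq\Delta$, or $1<q$ are consecutive in $D$ and $a\leq\tau(1,q)$, then \eqref{criteria} holds and we take the components of $H$ of positive value. Otherwise the above algorithm applies. Either way the work consists of a bounded number of connected component computations, and of sums of bounded rationals with a fixed denominator. This takes linear time, and by Reingold's theorem \cite{Rei} that undirected connectivity is in L, it can also be done in logarithmic space.
\end{proof}

\section{Networks and junctions}\label{networks}

For the lower bound it is convenient to enlarge the class of instances. A {\em type} is a convex function $\varphi:\{0,\dots,r\}\to\mathbb{Q}$ with $\varphi(0)=0$ and $r\geq1$. Its {\em arity} is $r$ and its {\em bias} is $\varphi(r)$. Let $\T$ be a finite set of types. A {\em $\T$-network} $N$ is a loopless multigraph, possibly with {\em half-edges}, in which every vertex $v$ carries a type $\varphi_v\in\T$ whose arity is the degree of $v$. A half-edge has only one end and adds $1$ to its degree. The {\em value} of a set $S$ of edges and half-edges is $\sum_v\varphi_v(d_v(S))$, and the largest value is $\opt(N)$. The network is {\em simple} if it has no half-edges and no parallel edges.

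A convex function of $d_v(S)$ is supermodular in $S$, which is the observation behind \cite{Onn}. So the optimal sets of a network are closed under union and intersection.

\begin{definition}\label{rich}
The set $\T$ is {\em rich} if the following two conditions hold.
\begin{enumerate}
\item Some $\T$-network has more than one optimal set.
\item There is a rational $\beta>0$ such that from any bipartite graph $B$ one can compute, in linear time and also in logarithmic space, a $\T$-network $N$ and a number $\alpha$ with $\opt(N)=\alpha-\beta\nu(B)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{cover}
If $\T$ is rich then both conditions can be met with simple networks.
\end{lemma}
\begin{proof}
Let $\Gamma=\mathbb{Z}_2^k$, where $2^k$ exceeds all arities. Given $N$, label its edges and half-edges by nonzero elements of $\Gamma$, so that parallel edges get distinct labels, and so do half-edges at the same vertex. The {\em cover} $\tilde N$ has vertices $(v,x)$, $x\in\Gamma$, of type $\varphi_v$. An edge $uv$ with label $y$ gives the edges $(u,x)(v,x+y)$, and a half-edge at $v$ with label $y$ gives the edges $(v,x)(v,x+y)$, for $x\in\Gamma$. Then $\tilde N$ is a simple $\T$-network, and the preimage of any set $S$ has $|\Gamma|$ times the value of $S$.

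The union of all optimal sets of $\tilde N$ is optimal and invariant under translation by $\Gamma$, so it is a preimage. Hence $\opt(\tilde N)=|\Gamma|\opt(N)$, and preimages of optimal sets are optimal.
\end{proof}

Say that $\T'$ {\em simulates} $\T$ if, by replacing vertices and edges with pieces of bounded size, every simple $\T$-network $N$ can be turned into a $\T'$-network $N'$ with the following properties. First, $\opt(N')=\alpha+\gamma\opt(N)$, where $\gamma>0$ is fixed and $\alpha$ is a sum of fixed contributions of the pieces. Second, $N'$ has more than one optimal set whenever $N$ does. By Lemma \ref{cover}, a set that simulates a rich set is rich.

A {\em junction} is a network with at least three half-edges and exactly two optimal sets, namely the empty set and the set of all edges and half-edges. For instance, a single vertex with $r\geq3$ half-edges, whose type has bias $0$ and is not identically zero, is a junction.

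\begin{lemma}\label{junction}
If some $\T$-network is a junction, and $\T$ has a type of positive bias and a type of negative bias, then $\T$ is rich.
\end{lemma}
\begin{proof}
The junction gives the first condition. For the second, call a network with some designated half-edges, its {\em terminals}, a {\em gadget}. A {\em state} prescribes for each terminal whether it is present ($1$) or absent ($0$). Its {\em loss} is the optimum of the gadget minus the best value of a set obeying the state. We {\em join} terminals of different gadgets by merging them into an edge. The optimum of a network built this way is the sum of the optima of its gadgets minus the least possible total loss.

Let $J$ be the junction with three of its half-edges as terminals. Its two constant states have loss $0$ and the other six have positive loss. Let $\mu$ be the least of these six losses, and order the terminals so that it is attained at a state $(y,1-y,1-y)$. We build four kinds of gadgets.

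\begin{itemize}
\item Let $W$ be two copies of $J$ joined along their second and along their third terminals. Its loss in state $(x,x')$ is $\mu|x-x'|$. Indeed, if $x\neq x'$ then some copy is nonconstant, and giving both joined edges the state $1-y$ loses exactly $\mu$.
\item Let $Y$ be $J$ with a copy of $W$ joined to each terminal. Its constant states lose $0$. Any other state loses at least $\mu$, and loses exactly $\mu$, as seen by letting $J$ follow the majority.
\item Let $X$ be four copies of $Y$ joined in a cycle. A state with $k$ ones loses $\mu\min\{k,4-k\}$. For the upper bound let the cycle follow the majority. For the lower bound when $k=2$, note that three constant copies of $Y$ would give three equal terminals.
\item Join $n$ copies of $Y$ in a path, leaving $n+2$ terminals. To all but one of these join a single vertex of positive bias, whose other half-edges are not terminals. By convexity such a vertex loses $0$ in state $1$ and some $\eta>0$ in state $0$. If $(n+1)\eta\geq\mu$ then the resulting gadget $P_1$ loses $\mu|x-1|$ in state $x$. A type of negative bias likewise gives $P_0$, which loses $\mu|x|$.
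\end{itemize}

Now let $B$ have sides $L,R$. We may assume that all its degrees $d_v$ lie in $\{1,2,3\}$, by the following standard step, see \cite{Bie}. Delete isolated vertices, and replace each vertex of degree $d$ by a path $v_1u_1v_2\cdots u_{d-1}v_d$ in which $v_i$ inherits the $i$-th edge. This keeps the graph bipartite and raises $\nu$ by exactly $d-1$. By K\"onig's theorem, with $x$ ranging over $0,1$ vectors on the vertices,
$$\nu(B)\ =\ \min_x\Big(\sum_{u\in L}(1-x_u)+\sum_{v\in R}x_v+\sum_{uv\in E(B),\,u\in L}x_u(1-x_v)\Big)\ ,$$
as the expression is the size of a vertex set plus the number of edges it leaves uncovered. Double it and substitute $2x_u(1-x_v)=|x_u-x_v|+x_u-x_v$. The linear terms become $(d_u-2)x_u$ for $u\in L$ and $(2-d_v)x_v$ for $v\in R$. For a vertex $v$ of odd degree this term is $\pm x_v$, which equals $|x_v-\pi_v|-\pi_v$ for a suitable $\pi_v\in\{0,1\}$. Hence
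\begin{equation}\label{cut}
2\nu(B)-2|L|+\sum_{d_v\ \rm odd}\pi_v\ =\ \min_x\Big(\sum_{uv\in E(B)}|x_u-x_v|+\sum_{d_v\ \rm odd}|x_v-\pi_v|\Big)\ .
\end{equation}

Take a copy of $W$ for each vertex of degree $1$ or $2$, and a copy of $X$ for each vertex of degree $3$. Join them along the edges of $B$, and join the spare terminal of each vertex $v$ of odd degree to a copy of $P_{\pi_v}$. The gadget of $v$ loses $\mu\min_{x_v\in\{0,1\}}\sum_i|x_v-y_i|$ in state $(y_i)$. Minimizing first over the states of the joined edges, we see that the least total loss is $\mu$ times \eqref{cut}. So the second condition holds with $\beta=2\mu$. All steps are local replacements, so they meet the time and space bounds.
\end{proof}

Usually no available type has bias $0$. We then mix two types whose biases have opposite signs.

\begin{lemma}\label{chain}
Let $\varphi_+,\varphi_-$ be types with biases $b_+>0>b_-$ and arities at least $2$, not both equal to $2$. Suppose that each $\varphi$ of the two, with arity $r$, bias $b$, and $b'$ the bias of the other, satisfies
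$$\varphi(k)<0\ \ (1\leq k\leq r-2),\qquad \varphi(k)<b\ \ (2\leq k\leq r-1),\qquad 2\varphi(k)<b-|b'|\ \ (1\leq k\leq r-1).$$
Then $\{\varphi_+,\varphi_-\}$ is rich.
\end{lemma}
\begin{proof}
By Lemma \ref{junction} it suffices to build a junction. Let $\gamma:=b_+-b_-$ and $z_0:=0$. Let $z_i:=z_{i-1}+b_+$ if this is less than $\gamma/2$, and $z_i:=z_{i-1}+b_-$ otherwise. Then $z_i$ is the number in $[-\gamma/2,\gamma/2)$ congruent to $ib_+$ modulo $\gamma$. The biases are rational, so $z_n=0$ for some $n\geq1$, and steps of both kinds occur among the first $n$.

Take a path $v_1\cdots v_n$, give $v_i$ the type of bias $z_i-z_{i-1}$, and complete the degrees with half-edges. There are at least three half-edges, since some arity exceeds $2$. Let $e_i:=v_iv_{i+1}$ for $0<i<n$, and let $e_0,e_n$ be half-edges at $v_1,v_n$. For a set $S$ let $x_i\in\{0,1\}$ indicate whether $e_i\in S$. Since $z_0=z_n=0$, the value of $S$ is
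$$\sum_{i=1}^n\big(\varphi_{v_i}(d_{v_i}(S))+z_{i-1}x_{i-1}-z_ix_i\big)\ .$$
The $i$-th term is $0$ if $v_i$ is empty or full. Suppose $v_i$ is partial, with type $\varphi$ and $d_{v_i}(S)=k$. If $x_{i-1}=x_i=0$ the term is $\varphi(k)<0$. If $x_{i-1}=x_i=1$ it is $\varphi(k)-b<0$. Otherwise it is $\varphi(k)-\frac12b\pm\frac12(z_{i-1}+z_i)$, which is negative since $|z_{i-1}+z_i|\leq\gamma-|b|=|b'|$. So the optimal sets are those with no partial vertex, and the path is a junction.
\end{proof}

For rational $y\geq0$ let $\ch ry$ be the {\em charge type} of arity $r$, given by $\varphi(k):=k/2-y$ for $k\geq1$. In a simple network of charge types, the value of $S$ is $|S|$ minus the charges $y$ of the vertices that $S$ meets. Put $\C(r,y):=\{\ch10\}\cup\{\ch sy:1\leq s\leq r\}$.

\begin{lemma}\label{charge}
The following sets are rich.
\begin{enumerate}
\item Any two charge types of arities at least $2$, not both $2$, with biases $b_+>0>b_-$ and $b_+-b_-<1$.
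\item The set $\C(r,y)$, whenever $1<y<r-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Here $\varphi(k)=b-(r-k)/2$ for $k\geq1$, and $b+|b'|<1$, so Lemma \ref{chain} applies.

2. Attaching a vertex of type $\ch10$ to one of type $\ch{s+1}{x}$ with $x\geq1$, and optimizing over the edge between them, produces the type $\ch s{x-1}$. So $\C(r,y)$ simulates the set consisting of $\ch10$ and all $\ch s{y-t}$ with integer $0\leq t\leq y$ and $s+t\leq r$. We show that the latter set is rich.

Let $t:=\lceil y\rceil-2$ and $x:=y-t\in(1,2]$. Then $t+3\leq r$, and $t+4\leq r$ if $x=2$. If $x<\frac32$, apply part 1 to $\ch3x$ and $\ch2x$. If $\frac32<x<2$, apply it to $\ch2{x-1}$ and $\ch3x$. If $x\in\{\frac32,2\}$, a vertex of type $\ch{2x}x$ is a junction, and Lemma \ref{junction} applies with $\ch10$ and $\ch1y$.
\end{proof}

\section{Hardness for wild roots}\label{wild_sec}

Let $a$ be rational. For $r\geq1$ and $j\geq0$ let $f_{r,j}$ be the type of arity $r$ given by
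$$f_{r,j}(k)\ :=\ f(j+k)-f(j)\ =\ k(k-a+2j)\ .$$
It describes a vertex with $j$ additional edges that are always present. The instances of QDSO$(D,a)$ are the simple networks over $\{f_{d,0}:d\in D\}$. In the next three lemmas $p,q$ are positive integers with $p<a<q$, and
$$\T_{p,q}\ :=\ \{f_{q,0}\}\cup\{f_{r,j}:r+j\leq p\}\ .$$

\begin{lemma}\label{padding}
The set $\{f_{p,0},f_{q,0}\}$ simulates $\T_{p,q}$.
\end{lemma}
\begin{proof}
For $p=1$ the sets coincide, so let $p\geq2$. Fix $M$ with $M|f(d)|>a-1$ for $d=p,q$. A {\em $d$-tail} at a vertex $v$ is a path $vx_1\cdots x_M$ with new vertices $x_i$ of type $f_{d,0}$, whose degrees are completed by half-edges. Give each vertex $v$ of type $f_{r,j}$ with $r+j\leq p$ the type $f_{p,0}$, and attach to it $j$ $q$-tails and $p-r-j$ $p$-tails. It suffices to show that every optimal set contains all $q$-tails and avoids all $p$-tails. Note that if no $x_i$ is partial then all are full or all are empty.

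For $0<k<q$ we have $f(k)\leq\max\{f(1),f(q-1)\}<f(q)-(a-1)$. So completing an incomplete $q$-tail gains more than $a-1$ on the $x_i$, while it loses at most $f(0)-f(1)=a-1$ at $v$.

For $0<k<p$ we have $f(k)\leq1-a$, and $f(p)<0$. So emptying a nonempty $p$-tail gains at least $a-1$ on the $x_i$, while it loses at most $\max\{0,2p-1-a\}<a-1$ at $v$.
\end{proof}

\begin{lemma}\label{above}
If $a>\tau(p,q)$ then $\T_{p,q}$ is rich.
\end{lemma}
\begin{proof}
We distinguish three ranges of $a$.

\vskip.2cm\noindent{\bf Case 1: $a>\frac q2+1$.}
For $2\leq s\leq q$ consider a vertex of degree $q$ with $q-s$ edges going to leaves and $s$ {\em outer} edges. Using $k$ outer edges and $l$ leaf edges, the vertex and its leaves contribute $f(k+l)-l(a-1)$. Let $\varphi_s(k)$ be the maximum of this over $l$. It is convex, and $\varphi_s(0)=\max_l\,l(l+1-2a)=0$. So the $\varphi_s$ are types, and $\T_{p,q}$ simulates $\{f_{1,0},\varphi_2,\dots,\varphi_q\}$.

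Put $b_s:=f(q)-(q-s)(a-1)$. Since $b_2=(q-1)(q+2-2a)<0<b_q$, there is $2\leq r<q$ with $b_r\leq0<b_{r+1}=b_r+a-1$. Let $s\in\{r,r+1\}$, so that $b_s>1-a$. If $1\leq k+l\leq a-1$ then the contribution is at most $1-a$. If $k+l>a-1$ then adding a leaf edge increases it, and adding an outer edge increases it by more than $a-1$. Therefore $\varphi_s$ has bias $b_s$, and
$$\varphi_s(k)\ \leq\ \max\{0,b_s\}-(a-1)\qquad\mbox{for }0<k<s\ .$$
If $b_r=0$ then $r\geq3$, a vertex of type $\varphi_r$ is a junction, and Lemma \ref{junction} applies with $\varphi_{r+1}$ and $f_{1,0}$. If $b_r<0$ then the displayed bounds read $\varphi_{r+1}(k)\leq b_r$ and $\varphi_r(k)\leq b_r-b_{r+1}$, and they imply the hypotheses of Lemma \ref{chain}.

\vskip.2cm
This settles $p=1$. From now on $p\geq2$, and $c=q(a-\frac{q+1}2)$ and $\eps=a-(2p-2)$ as before.

\vskip.2cm\noindent{\bf Case 2: $\frac{q+1}2+\frac1q<a\leq\frac q2+1$.}
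Now $1<c\leq q/2<q-1$, so by Lemma \ref{charge} it suffices to simulate $\C(q,c)$. Let $N$ be a simple network over it, and $A$ its set of vertices of type $\ch10$. An edge inside $A$ is a component which only adds a constant, and we discard it. Subdivide every other edge, and raise the degrees of the original vertices outside $A$ to $q$ by adding leaves. Give each vertex of degree $d$ the type $f_{d,0}$. Then delete $A$ and change the type of its neighbors to $f_{1,1}$.

Take an optimal set with as many edges as possible, and suppose an original vertex $v$ has degree $0<k<q$ in it. An edge at $v$ adds $1-a$ or $3-a$ to the contribution of its other end. As removing an edge at $v$ does not gain, $(2k-1-a)+(3-a)\geq0$. Then adding one gains at least $(2k+1-a)+(1-a)\geq0$, a contradiction. So the set consists of the stars of some set $U$ of original vertices. The value of the stars of any such set $U$ is $2(e-c|U|)$, where $e$ is the number of edges of $N$ inside $U\cup A$. Thus the optimum is $2\opt(N)$. An optimal set of $N$ is determined by the vertices outside $A$ that it meets, so distinct optimal sets remain distinct.

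\vskip.2cm\noindent{\bf Case 3: $\tau(p,q)<a\leq\frac{q+1}2+\frac1q$.}
Then $(p,q)$ is sporadic and \eqref{range} holds. We build graphs whose degrees are $q$ or at most $p$. They are $\T_{p,q}$-networks, and Lemma \ref{structure} applies to them.

Let $Z_t$ consist of $t$ stars with $q$ edges each, in a row, where consecutive stars share one leaf. The centers form a cluster of cost $tc-(t-1)$. Call the $t-1$ shared leaves {\em double sockets} and the other leaves {\em single sockets}. To make a path into a thread, each of its vertices must get the right number $h$ of heavy neighbors. We do this in one of two ways. If $h$ is $1$ or $2$, we may identify the vertex with a single or double socket, respectively. Or we may {\em plug} it, by joining it to $h$ new graphs, each obtained from $K_{q+1}$ by deleting an edge $xy$ and adding a leaf at $y$, the joining edge ending at $x$. The cluster of a plug spans a cycle, so by \eqref{cost} it is not costly and may always be selected.

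Let $N$ be a simple network of charge types, and fix $k$ with $w:=1-k\eps>0$. Represent every edge of $N$ by a thread with $k$ edges, with two marked vertices corresponding to the ends of the edge. These are the ends of the thread for $(2,3),(2,4),(3,8)$, and two inner vertices for $(3,7),(4,11)$. Represent each vertex of type $\ch sy$, $y>0$, by some $Z_t$ of cost $\kappa=wy$, and identify $s$ of its sockets with the corresponding marked vertices. Plug all other thread vertices. By Lemma \ref{structure}, the optimum of $g$ is a constant plus $w\cdot\opt(N)$, and the threads of any optimal set of $N$ are the threads of an optimal selection.

Each row of the following table thus simulates $\C(r,\kappa/w)$, which is rich if $w<\kappa<(r-1)w$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c|c|c|c}
$(p,q)$ & range of $\eps$ & $Z_t$ & $\kappa$ & $r$ sockets & $k$\\ \hline
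$(2,3)$ & $(0,\frac13]$ & $Z_1$ & $3\eps$ & $3$ single & $\lfloor1/\eps\rfloor-2$\\
$(3,7)$ & $(0,\frac17]$ & $Z_1$ & $7\eps$ & $7$ single & $\lfloor1/\eps\rfloor-2$\\
$(2,4)$ & $(\frac35,\frac57)$ & $Z_1$ & $4\eps-2$ & $4$ single & $1$\\
$(2,4)$ & $[\frac57,\frac34]$ & $Z_2$ & $8\eps-5$ & $6$ single & $1$\\
$(4,11)$ & $(\frac1{14},\frac1{11}]$ & $Z_4$ & $44\eps-3$ & $3$ double & least $k\geq3$ with $1-k\eps<\kappa$
\end{tabular}
\end{center}
In the first two rows the inequalities follow from $2\eps\leq w<3\eps$. In the third they are equivalent to $\frac35<\eps<\frac57$, and in the fourth to $\frac23<\eps<\frac{10}{13}$. In the fifth, if $k=3$ then $w\geq\frac8{11}>\kappa/2$, and if $k>3$ then $w\geq\kappa-\eps>\kappa/2$ because $\eps>\frac1{14}$. Two ranges remain.

\vskip.15cm
{\em The pair $(3,8)$, with $\frac35<\eps\leq\frac58$.} Here $c=8\eps-4$. Take $k=1$, so $w=1-\eps$. The graph $Z_{s+1}$ has $s$ double sockets and cost $wy_s$, where $y_s:=(c-s(1-c))/w$. Put $b_s:=s/2-y_s$. Since $\eps>\frac35$,
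$$b_2\ =\ 1-\frac{24\eps-14}{1-\eps}\ <\ 0\ ,\qquad\qquad \frac12\ \leq\ b_{s+1}-b_s\ =\ \frac12+\frac{5-8\eps}{1-\eps}\ <\ 1\ .$$
Let $s\geq3$ be least with $b_s\geq0$. Then $b_s<1$, so $y_{s-1}\geq y_s>0$, and the construction simulates $\{\ch10,\ch{s-1}{y_{s-1}},\ch s{y_s}\}$. This set is rich, by Lemma \ref{junction} if $b_s=0$ and by Lemma \ref{charge} if $b_s>0$.

\vskip.15cm
{\em The pair $(4,11)$, with $\frac{29}{478}<\eps\leq\frac1{14}$.} We exchange the roles of threads and clusters. The cost of $Z_3$ is $\kappa=33\eps-2>0$. For $k\geq4$ and $w=1-k\eps$, the condition $\kappa<w<(k-2)\kappa$ reads
$$\frac{2k-3}{34k-66}\ <\ \eps\ <\ \frac3{k+33}\ .$$
For $k=16,13,8$ these intervals are $(\frac{29}{478},\frac3{49})$, $(\frac{23}{376},\frac3{46})$, $(\frac{13}{206},\frac3{41})$. Consecutive ones overlap and $\frac3{41}>\frac1{14}$, so one of them contains $\eps$. For that $k$ the set $\C(k-1,w/\kappa)$ is rich, and we simulate it.

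Given $N$, represent each edge by a copy of $Z_3$, whose two double sockets correspond to its two ends. Represent each vertex of type $\ch s{w/\kappa}$ by a thread with $k$ edges, identify $s$ of its $k-1$ inner vertices with the corresponding sockets, and plug its other vertices. Sockets corresponding to vertices of type $\ch10$ stay unused. If $S$ is the set of edges of $N$ whose clusters are {\em not} selected, then the threads that can be selected are those of the vertices that $S$ does not meet. So the best such selection has value a constant plus $\kappa$ times the value of $S$, and Lemma \ref{structure} completes the proof.
\end{proof}

\begin{lemma}\label{below}
If $a<2p-2$ then $\T_{p,q}$ is rich.
\end{lemma}
\begin{proof}
If $a$ is an integer, then $f_{2p-a,\,a-p}\in\T_{p,q}$ has bias $0$ and arity at least $3$. So Lemma \ref{junction} applies with $f_{q,0}$ and $f_{1,0}$.

Otherwise let $m:=\lfloor a\rfloor$, so $3\leq p\leq m\leq2p-3$. By Lemmas \ref{padding} and \ref{above} for the pair $(2,3)$, for every rational $a'\in(2,3)$ the two types $k(k-a')$ of arities $2$ and $3$ form a rich set. If $m$ is even, let $j:=m/2-1\leq p-3$ and $a':=a-m+2$. Then these two types are $f_{2,j},f_{3,j}\in\T_{p,q}$. If $m$ is odd, let $j:=(m-3)/2\leq p-3$ and $a':=m+3-a$. Then
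$$f_{2,j+1}(2-k)\ =\ k(k-a')+2(a'-2)\ ,\qquad f_{3,j}(3-k)\ =\ k(k-a')+3(a'-3)\ .$$
So $f_{2,j+1},f_{3,j}\in\T_{p,q}$ simulate the two types, by passing to complements of edge sets.
\end{proof}

\begin{theorem}\label{wild_thm}
Let $a$ be rational and wild for $D$. Then QDSO$(D,a)$ and the problem of computing the matching number of a bipartite graph reduce to each other in linear time, and also in logarithmic space. In particular, deciding if $f^*(H,a)\leq t$, given a $D$-graph $H$ and rational $t$, is NL-hard.
\end{theorem}
\begin{proof}
We first show that $\{f_{d,0}:d\in D\}$ is rich. We have $\delta<a<\Delta$, and also $a>2$, since $\tau(1,q)\geq2$ for all $q$. If $a\in D$, then a vertex of type $f_{a,0}$ is a junction, and Lemma \ref{junction} applies with $f_{\Delta,0}$ and $f_{\delta,0}$. Otherwise $p<a<q$ for consecutive $p,q\in D$, and either $a>\tau(p,q)$ or $a<2p-2$. Then we use Lemma \ref{above} or Lemma \ref{below}, followed by Lemma \ref{padding}. Lemma \ref{cover} now gives the reduction from matching. The last claim follows since bipartite perfect matching is NL-hard \cite{CSV}.

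Conversely, write $\lambda=r/s$ with positive integers $r,s$. Given $H$, let $B$ have on one side a set $L$ of $s$ copies of each pair of adjacent edges of $H$, and on the other side $r$ copies of each edge of $H$. Join each copy of a pair to all copies of its two edges. As $D,r,s$ are fixed, $B$ has linear size. By the deficiency form of Hall's theorem and by \eqref{g},
$$|L|-\nu(B)\ =\ \max_{A\subseteq L}\big(|A|-|N_B(A)|\big)\ =\ \max_{E\subseteq F}\Big(s\sum_{v\in V}\binom{d_v(E)}2-r|E|\Big)\ =\ \frac s2f^*(H,a)\ ,$$
where $N_B(A)$ is the set of neighbors of $A$.
\end{proof}

With the randomized maximum flow algorithm of \cite{CKLPPS}, the second reduction solves every wild rational case in time $|F|^{1+o(1)}$. We now return to the questions of Meunier and Onn.

\begin{corollary}\label{question}
For $a=3$ and $D=\{2,3,4\}$, the conclusions of Theorem \ref{wild_thm} hold even over graphs in which no two vertices of degree $2$ are adjacent.
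\end{corollary}
\begin{proof}
Use the proof of Lemma \ref{junction} with $J$ a single vertex of degree $3$. Vertices of degree $2$ occur only in the copies of $P_0$, and each has one edge, to a vertex of degree $3$, and one half-edge. Join this half-edge to a new copy of $J$. The optimum is unchanged, as $J$ can follow either state with value $0$. In the cover from Lemma \ref{cover}, all neighbors of vertices of degree $2$ now have degree $3$.
\end{proof}

\section{Critical roots and easy graphs}\label{roots}

\begin{theorem}\label{dense}
Every rational number that is wild for $D$ is a critical root of a connected $D$-graph. The set of tame numbers that are critical roots of some $D$-graph is nowhere dense.
\end{theorem}
\begin{proof}
Let $a$ be wild and rational. By the proof of Theorem \ref{wild_thm} and Lemma \ref{cover}, some $D$-graph, and hence one of its components, has two distinct optimal sets. Their union and intersection are optimal and have different sizes, so $a$ is a critical root.

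For the second claim, note that if one subgraph of $H$ is optimal throughout an open interval, then $f^*(H,\cdot)$ is affine there and the interval contains no critical root of $H$. This disposes of $a<\delta$ and $a>\Delta$. It remains to show that, for consecutive $p,q\in D$, every compact interval $I\subset(\max\{1,2p-2\},\tau(p,q))$ of positive length can be shrunk to one of positive length on which each $D$-graph has a fixed optimal subgraph.

We use the following remark. Consider sums $h_0+h_1+\dots+h_n$ of any length, where all $h_i$ come from a fixed finite list of affine functions of $a$, and $h_1,\dots,h_n$ are positive on $I$. All but finitely many of these sums are positive on $I$. So after shrinking $I$, every such sum has constant sign on $I$.

Suppose $p=1$. Every $D$-graph is $a$-easy for $a\in I$, and a single edge has negative value. In any other connected $D$-graph $(V,F)$, the set $K$ of vertices of degree at least $q$ spans $e\geq|K|-1$ edges, and
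$$g(F)\ =\ -\lambda+\sum_{v\in K}(\lambda-c_{d_v(F)})+(e-|K|+1)\lambda\ .$$
Both $\lambda$ and $\lambda-c_d=(d-1)(d/2-\lambda)$, for $d\geq q$, are positive on $I$, so the remark settles this case.

Suppose $p\geq2$. By Lemma \ref{correct} it suffices to make the output of the algorithm constant on $I$ for every $D$-graph. By \eqref{cost},
$$-\kappa(K)\ =\ -1+\sum_{v\in K}(1-c_{d_v(F)})+(\lambda-1)e+(\ell-|K|+1)\ ,$$
and $1-c_d$ for $d\geq q$, $\lambda-1$, and $1$ are positive on $I$. So after shrinking $I$, the costly clusters do not depend on $a\in I$, and their costs come from a finite list of affine functions. As $\eps$ is bounded away from $0$ on $I$, threads have bounded length, so weights and reduced weights also come from finite lists. After shrinking $I$ again, the bipartite graph of step 2 does not depend on $a\in I$.

Explore one of its components starting from a shared cluster $K_0$, if it has one. Its total is $-\kappa(K_0)$ plus, for each thread $P$, the difference between $w'(P)$ and the cost of the shared clusters first reached from $P$. These differences come from a finite list, have negative slope, and are nonnegative on $I$ by Lemma \ref{pays}. So they are positive once we shrink $I$. A last use of the remark makes the signs of all totals constant, as required.
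\end{proof}

We conclude by showing that the tame rational roots not covered by \eqref{criteria} do need more than an inspection of components.

\begin{proposition}\label{easy}
Let $a$ be rational. All $D$-graphs are $a$-easy if and only if \eqref{criteria} holds.
\end{proposition}
\begin{proof}
Sufficiency is due to \cite{MO}. Suppose $\delta<a<\Delta$ and $d\in D$ satisfies $2\leq d<2(a-1)$. Take a path on $m+n$ vertices, and complete the first $m$ to degree $\Delta$ with half-edges. If $\delta\geq2$, complete the other $n$ to degree $\delta$ with half-edges. If $\delta=1$, complete them to degree $d$ with leaves. Use the objective $f$ at every vertex.

The edges and half-edges meeting the first $m$ vertices have value $mf(\Delta)+1-a$, which is positive for large $m$. Increasing $n$ by one changes the value of the whole network by $f(\delta)<0$ in the first case, and by $(d-1)(d+2-2a)<0$ in the second. So this value is negative for large $n$. In any component of the cover from Lemma \ref{cover}, both values are multiplied by the same positive integer. That component is a connected $D$-graph which is not $a$-easy.
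\end{proof}

\end{document}
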